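# CAN A NEAR-OPTIMAL SID BE COMPUTED? APPROXIMATION SCHEMES FOR PREFIX DECODERS UNDER BOUNDED MEAN LIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semantic ID (SID) determines which items pool their training examples, and therefore how much data a generative recommender needs. We show how to compute a SID that is nearly as learnable as the best one. We consider decoders with a separate head at each prefix. We assume that the law of the task is given and has bounded mean lift, which is one plus the $\chi^2$-information between input and target. For $N$ items and fixed $\varepsilon,\delta>0$, our algorithm returns a shortest code over a fixed alphabet. Its log-loss exceeds that of any competing SID by at most $\varepsilon$, using a decoder $O(N^\delta)$ times as large. With the history encoding fixed, the algorithm takes polynomial time for any head class closed under softmax arithmetic, given an oracle that trains a softmax with constantly many classes. Table heads need no oracle. When the same SID also encodes the previous item, and heads are tables over its prefixes, the time is $N^{O(\log N)}$. For both kinds of table, the size guarantee yields a guarantee on training-set size. We also prove two lower bounds. A SID chosen without knowing the budget can lose a factor $N^{1-\delta}$, and the polynomial-time guarantee fails for unbounded mean lift unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

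## 1 INTRODUCTION

A generative recommender names each item by a short token string, its semantic ID, and predicts the next item one token at a time (Rajput et al., 2023). A pattern common to all items below a prefix can be learned once, from their combined examples. If those items are scattered across the code tree, separate heads must learn the same pattern many times.

Anonymous (2026) asks which SIDs are easiest to learn for a given task, model class, and amount of data. That paper treats a SID as a filtration and bounds the cost of a rank restriction through the gain-weighted spectral tail (GWT). GWT scores a mapping that has already been built. A theory of limited data, and of using the code inside the history, is left open.

A diagnostic is useful because it helps us choose a code. We therefore ask: *Can we find a SID that is nearly as learnable as the best of all SIDs?* The question has three parts:

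1. **Measurement.** Which property of a code determines its error at a given budget of parameters or examples?
2. **Construction.** Can that property be optimized over all trees and all assignments of items to leaves?
3. **Limits.** Must the code depend on the budget, and on which tasks is the search tractable?

Our contributions are:

- **A description of learnability.** Up to a factor of depth times branching, the decoder size required by a code is the length of a tour through the items. For a code used in both the input and the target, with uniform marginals on a complete tree, we also bound the error on both sides by a tail of two-sided predictive gains.
- **A near-optimal output code.** Under bounded mean lift and given a training oracle, Theorem 4(a) competes with every SID in polynomial time. It loses $\varepsilon$ nats and a factor $O(N^\delta)$ in decoder size.
- **A near-optimal code for history and output together.** Theorem 4(b) gives the same guarantee in time $N^{O(\log N)}$ when table heads read the previous item through the code being designed.
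- **Two lower bounds.** Theorem 6 shows that the budget must be an input to the tokenizer. Theorem 7 shows that the hypothesis on the task cannot be dropped from Theorem 4(a), unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Related Work

**SID construction and analysis.** Anonymous (2026) and Hou et al. (2026) study what a decoder can express on a given tree. Liu et al. (2026) optimize a beam-survival objective. They give an exact recursion over item subsets and a guarantee for each greedy split. Ding et al. (2026) find that much of the generalization of SID models can be explained by remembered transitions between history prefixes and target prefixes, which motivates our prefix tables. We know of no earlier SID construction with a log-loss guarantee against all codes at a prescribed budget.

**Label trees and word classes.** Tree-structured predictors (Morin & Bengio, 2005) are commonly learned by local splitting objectives (Jernite et al., 2017). Brown et al. (1992) use one class map for both input and target and optimize it greedily. Approximation algorithms exist for flat KL clustering (Chaudhuri & McGregor, 2008) and flat Bregman co-clustering (Jegelka et al., 2009). Our objective charges for heads of different sizes at every level of a hierarchy.

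**Adaptive bases.** Ram et al. (2011) order data along short paths to obtain sparse wavelet expansions. Coifman & Gavish (2011) approximate a matrix on two trees by keeping the tensor Haar coefficients with large support. Proposition 2 and Theorem 3 are log-loss counterparts of these ideas.

**Techniques.** Representing a cluster by a small sample is due to Inaba et al. (1994). Trading tree height for a factor $N^\delta$ is familiar from directed Steiner tree (Charikar et al., 1999). We use the filtering of Lin & Vitter (1992) and the tree rounding of Garg et al. (2000). Our sampled heads use the symmetry behind the InfoNCE bound (van den Oord et al., 2018; Poole et al., 2019). The sample-and-extend step follows Goldreich et al. (1998), and the hardness proof uses randomized graph products (Berman & Schnitger, 1992). The main new step is Lemma 10. It replaces an arbitrary SID and decoder by labels that can be evaluated without knowing how the other items are grouped.

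## 3 FILTRATIONS UNDER A BUDGET

### 3.1 PREDICTION TASK AND MEAN LIFT

An example consists of an input $X\in\mathcal X$ and a target $Y\in\mathcal V$, where $|\mathcal X|=M$ and $|\mathcal V|=N\ge2$. Their marginals $u$ and $w$ are positive. Write $\mathbb E_0$ for expectation under $u\otimes w$. The *lift* and *mean lift* are

$$R(x,y)=\frac{\mathbb P(X=x,Y=y)}{u_xw_y},\qquad \chi=\mathbb E\,R(X,Y)=\mathbb E_0R^2. \tag{1}$$

Jensen's inequality gives $I(X;Y)\le\log\chi$. A bound on $\chi$ permits zero conditional probabilities and arbitrarily skewed popularity. For example, a softmax law with arbitrary item biases and input-dependent logits in $[-c,c]$ has $\chi\le e^{4c}$ at every catalog size.

### 3.2 PREFIX DECODERS AND THEIR SIZE

A SID $\phi$ places the items at the leaves of an ordered rooted tree. We allow any depth and branching, including atomic IDs. Reading the leaves from left to right gives the *order* of $\phi$.

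A predictor $f$ has a logit $h_{p,a}:\mathcal X\to\mathbb R$ for each prefix $p$ and valid next token $a$. It applies softmax at each prefix and multiplies probabilities along the path to an item.

A *size function* assigns a value $s(h)\in\{0,1,\dots,\infty\}$ to each logit, with $s(h)=0$ exactly when $h$ is constant. We require closure under softmax arithmetic. If $h$ is computed from $h_1,\dots,h_k$ in $g$ steps, each an exponential, a logarithm, or an affine combination of two functions, then

$$s(h)\le s(h_1)+\dots+s(h_k)+g. \tag{2}$$

We study two regimes.

**Fixed input.** The size function is arbitrary and does not depend on $\phi$. For *tables*, $s(h)$ is the least number of inputs on which $h$ differs from a constant. For *networks*, it counts the gates needed to compute $h$ from fixed history features, with any gate set containing the operations above. This class includes the linear students of Anonymous (2026).

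**Tied input.** The input is the previous item, so $\mathcal X=\mathcal V$, and it is read through $\phi$. Here $s(h)$ counts the changes of $h(x)$ as $x$ runs through the order of $\phi$. A weighted sum of $k$ history-prefix indicators has size at most $2k$. Conversely, at depth $m$ and branching $B$, a function of size $k$ is a table over at most $Bmk+1$ history prefixes. We call these heads *prefix tables*. They satisfy (2) without the term $g$.

Define

$$\operatorname{size}(f)=\sum_{p,a}s(h_{p,a}),\qquad \mathcal R(f)=\mathbb E[-\log f(Y\mid X)]-\mathrm H(Y\mid X),$$

$$\mathrm{App}_\phi(S)=\inf_{\operatorname{size}(f)\le S}\mathcal R(f),\qquad \mathrm{OPT}(S)=\inf_\phi\mathrm{App}_\phi(S). \tag{3}$$

Predicting $w$ has size zero, so $\mathrm{OPT}(S)\le\log\chi$.

### 3.3 SIZE AND TRAINING DATA

For tables, size also measures data. Consider a learner whose logits are a bias plus weights attached to inputs or, in the tied regime, to history prefixes. Call it *local* if a weight at head $p$ is nonzero only when some training example activates that weight and has a target below $p$. Gradient training from zero weights is local, for any number of epochs.

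**Proposition 1 (size governs the learning curve).** Let the heads be tables or prefix tables, and let $\phi$ have depth at most $m$ and branching at most $B$.

(a) A local learner given $n$ examples has excess loss at least $\mathrm{App}_\phi(2Bm^2n)$.

(b) Empirical risk minimization over a finite class attains $\mathrm{App}_\phi(S)+\varepsilon$, with probability $0.9$, from $(S+N)\log(NM)\operatorname{poly}(B,m,1/\varepsilon)$ independent examples.

### 3.4 CODES AS TOURS

A *score* $v$ gives each item a function $v_y:\mathcal X\to\mathbb R$ and defines the law $f_v(y\mid x)\propto w_ye^{v_y(x)}$. Its length along an order $y_1,\dots,y_N$ is

$$\operatorname{len}(v)=\sum_{j<N}s(v_{y_{j+1}}-v_{y_j}). \tag{4}$$

**Proposition 2 (decoder size is tour length).** The following hold with absolute constants.

(a) If $f$ is a predictor of size $S$ for $\phi$, then $v_y=\log(f(y\mid\cdot)/w_y)$ has length $O(S)$ in the order of $\phi$.

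(b) Given an order and a score $v$, code each item by its position, written with $m=\lceil\log_BN\rceil$ base-$B$ digits. This code represents $f_v$ exactly with size $O(Bm\operatorname{len}(v))$.

A good SID thus lists the items so that the log-odds between neighbors are cheap to describe. Once the order is chosen, a balanced tree loses only a factor $O(Bm)$.

### 3.5 TWO-SIDED GAINS

Let $A_i(y)$ be the $i$th token of $y$ and $P_i(y)$ its first $i$ tokens. In the tied regime, define

$$G_{ij}=I\big(A_i(X);A_j(Y)\mid P_{i-1}(X),P_{j-1}(Y)\big),\qquad \mathrm{Tail}_\phi(k)=\sum_{i+j>k}G_{ij}. \tag{5}$$

By the chain rule, $\sum_iG_{ij}$ is the level-$j$ gain of Anonymous (2026), and the whole array sums to $I(X;Y)$.

**Theorem 3 (the gain tail).** In the tied regime, suppose both marginals are uniform and $\phi$ is a bijection onto the complete $B$-ary tree of depth $m$. For every integer $k\ge1$ and every $S\ge0$,

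$$\mathrm{App}_\phi(mB^k)\ \le\ \mathrm{Tail}_\phi(k)\ \le\ \mathrm{App}_\phi(S)+\sqrt{\chi mSB^{1-k}}\,\log B. \tag{6}$$

A budget of about $B^k$ therefore buys the gains in the triangle $i+j\le k$. A good code moves its conserved gain into that triangle. Appendix A proves the results of this section.

## 4 COMPUTING A NEAR-OPTIMAL SID

### 4.1 ACCESS TO THE TASK AND THE HEADS

The tokenizer receives the law of $(X,Y)$ as a table. GWT likewise starts from a reference law. We suppress numerical precision, since all logarithms and exponentials can be evaluated to an accuracy negligible relative to $\varepsilon$.

For a general head class, we need to be able to train a single head. A *training oracle* receives an integer $\sigma\ge0$ and functions $\widehat R_1,\dots,\widehat R_t$, each an average of columns $R(\cdot,y)$. It returns $t$ logits of size at most $t\sigma$ each. Their softmax $\psi$ must have weighted log-likelihood

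$$\mathcal L(\psi)=\frac1t\sum_{k=1}^t\mathbb E_{x\sim u}\big[\widehat R_k(x)\log\psi_k(x)\big] \tag{7}$$

at most $1/t$ below the best value for logits of size at most $\sigma$ each. The oracle makes no choices about trees or assignments.

### 4.2 THE GUARANTEE

Fix $\chi_0\ge1$ and $\varepsilon,\delta\in(0,1)$. The input is a law with $\chi\le\chi_0$, an alphabet size $B\ge2$, and a budget $S\ge1$. We seek a SID with $\lceil\log_BN\rceil$ base-$B$ tokens and a predictor $f$ for it such that

$$\mathcal R(f)\le\mathrm{OPT}(S)+\varepsilon,\qquad \operatorname{size}(f)=O(BN^\delta S). \tag{8}$$

Constants and running-time exponents depend only on $\chi_0,\varepsilon,\delta$.

**Theorem 4(a) (near-optimal output code).** In the fixed-input regime, for every size function with a training oracle, a randomized algorithm achieves (8) in expected time polynomial in $N$, $M$, and $\log S$. Each oracle call has a constant number of classes. Tables need no oracle. In quasi-polynomial time, with polylogarithmically many classes per call, $N^\delta$ can be replaced by $(\log N)^{O(1)}$.

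**Theorem 4(b) (near-optimal tied code).** In the tied regime, a randomized algorithm achieves (8) in expected time $N^{O(\log N)}$, without an oracle.

Neither statement assumes that the task was generated by a tree or that $\mathrm{OPT}(S)$ is small.

**Corollary 5 (near-optimal use of data).** Assume also that the heads are tables or prefix tables and that $B$ is fixed. Suppose some SID of branching $B'$ and depth $m'$ lets a local learner reach excess loss $\lambda$ from $n\ge N$ examples. Theorem 4 then gives a SID that can be trained to excess loss $\lambda+2\varepsilon$, with probability $0.9$, from $O(B'm'^2N^\delta n\log 2M)$ examples.

The downstream learner in this corollary receives the code, the budget, and the examples. It does not receive the reference law.

### 4.3 OUTLINE OF THE CONSTRUCTION

The best head at a prefix depends on all items below it, while the best position for an item depends on the heads. We remove this circularity in three steps.

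1. **Train heads on small subcatalogs.** Cut the unknown optimal order into a constant number of nested levels. Each split can be imitated by a softmax trained on constantly many sampled items. All such samples can be enumerated.
2. **Assign labels.** A label is a sequence of these samples. Items whose labels share a prefix share its cost. A linear program and a rounding step find an inexpensive labeling with nearly optimal loss. In the tied regime the loss involves pairs of labels, so we also enumerate the labels of $O(\log N)$ items.
3. **Sort the items.** Sorting by label gives a short tour, which Proposition 2 converts into a SID and a predictor.

Appendix B gives the complete proof.

## 5 Lower Bounds

### 5.1 The code must depend on the budget

**Theorem 6 (no SID is good at every budget).** Fix an integer $k\ge3$. For infinitely many $N$, there is a task with table heads, $\chi=2$, and $M=N^{O(k)}$ on which every SID $\phi$ has a budget $S$ satisfying

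$$\mathrm{App}_\phi\big(N^{1-2/k}S\big)\ge\mathrm{OPT}(S)+\frac1{4k^2}. \tag{9}$$

This applies to every rule that selects one code from the law alone, including minimization of GWT at a fixed rank. On the same tasks, Theorem 4(a) reduces the overhead to $O(N^\delta)$ once the budget is supplied.

### 5.2 Unbounded lift is hard

**Theorem 7 (hardness without the lift bound).** There are constants $\varepsilon_0,\delta_0>0$ and a family of size functions with a polynomial-time training oracle for which the following holds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every fixed-input task and budget $S$, a SID with

$$\mathrm{App}_\phi(N^{\delta_0}S)\le\mathrm{OPT}(S)+\varepsilon_0.$$

Both proofs are in Appendix C.

## 6 Scope and Limitations

Our size measure charges each logit separately. A fixed history encoder is free, and sharing hidden units within one head saves at most a factor equal to its branching. Trainable parameters shared across prefixes, as in a Transformer decoder, are outside the model. The tied result covers one previous item and prefix tables. For networks, we control size and do not prove a sample-complexity lower bound.

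The guarantees concern the supplied law and do not count the data used to estimate it. They concern log-loss rather than retrieval quality. Tasks dominated by rare, nearly deterministic transitions have large mean lift and are not covered.

The exponent in Theorem 4(a) is polynomial in $\chi_0/(\varepsilon\delta)$, so the algorithm establishes tractability but is not a practical tokenizer. We report no experiments.

## 7 Conclusions and Future Work

For decoders with separate prefix heads and tasks of bounded mean lift, the search for a learnable SID admits an approximation scheme, given a way to train single heads. A shortest balanced code comes within $\varepsilon$ nats of every competitor at a cost of $O(N^\delta)$ in decoder size. For prefix tables, this remains possible when the code also represents the previous item. The code must in general be chosen for the budget.

Three questions remain. Can Theorem 4(b) be made polynomial? Can polynomial time give a polylogarithmic overhead? Does a comparable guarantee hold for longer tokenized histories and parameters shared across prefixes?

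### AI use statement

This paper, including its proofs, was written by an AI system.

# A Proofs for Section 3

We use two elementary facts.

**Closure.** Nonconstant functions have size at least one. By (2), a function computed from $k$ nonconstant functions $h_j$ in $O(k)$ steps has size $O(\sum_js(h_j))$. For $k=0$ it is constant and has size zero.

**Grid rounding.** Let $\psi$ be a positive probability vector on $k<K$ outcomes. There is a probability vector $\psi'\ge(1-k/K)\psi$ whose entries are positive multiples of $1/K$. Take the entries $\lceil(K-k)\psi_j\rceil/K$ and add the unused mass to one of them.

### A.1 Proof of Proposition 1

(a) An example reaches at most $Bm$ logits and activates at most $m$ non-bias weights in each. A nonzero weight adds at most two to the size.

(b) A predictor of size $S$ is described by one token law at each of fewer than $N$ branching prefixes, together with at most $S$ exceptions or change points. Each of these specifies a prefix, an input, and a token law. Round all token laws with $K=\lceil4Bm/\varepsilon\rceil$, which adds at most $\varepsilon/2$ to the loss.

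The resulting class has log-cardinality $O((S+N)(B\log K+\log NM))$. Its log-losses lie in $[0,m\log K]$. Hoeffding's inequality and a union bound give uniform error $\varepsilon/4$ at the stated sample size. □

### A.2 Proof of Proposition 2

(a) Let $Z_p=\log\sum_ae^{h_{p,a}}$. After combining constant terms, closure gives $s(Z_p)=O(\sum_as(h_{p,a}))$.

Consider the tree path between consecutive leaves. Up to a constant, their score difference is a signed sum of the logits on that path and the normalizers at its internal nodes, except the top node. Each edge lies on at most two such paths. The normalizer $Z_p$ appears only if the edge above $p$ does. Summing the closure bounds gives $O(S)$.

(b) For an interval $U$ of the order, let $\operatorname{len}_U$ be the part of (4) with both items in $U$. For any subinterval $U'$ and constant $c$, we claim that

$$s\left(c+\log\frac{f_v(U'\mid\cdot)}{f_v(U\mid\cdot)}\right)=O(\operatorname{len}_U). \tag{10}$$

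Suppose $k$ consecutive differences inside $U$ are nonconstant. Relative to the first item, every score in $U$ is a constant plus one of their $k+1$ partial sums. The ratio in (10) is thus a ratio of linear combinations of $k+1$ exponentials. Its logarithm takes $O(k)$ steps when $k\ge1$ and is constant otherwise, proving the claim.

Use (10), with $c=0$, as the logit of each child. Every prefix has at most $B$ children, and the intervals at each of the $m$ levels are disjoint. In the tied regime, the size function is unchanged because it depends only on the order. □

### A.3 Proof of Theorem 3

Put $i_j=\min\{m,\max\{0,k-j\}\}$. The chain rule gives

$$\mathrm{Tail}_\phi(k)=\sum_{j=1}^mI\big(X;A_j(Y)\mid P_{i_j}(X),P_{j-1}(Y)\big). \tag{11}$$

Predict token $j$ by its true law given $P_{i_j}(X)$ and $P_{j-1}(Y)$, approaching zero probabilities by a limit. The excess loss is (11). Level $j$ has size at most $B^j(B^{i_j}-1)\le B^k$, which proves the first inequality.

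Now take a predictor of size at most $S$. A level-$j$ *block* is a value of $(P_{i_j}(X),P_{j-1}(Y))$. Call it bad if the head is not constant on it. If there are $n_j$ bad blocks at level $j$, then $\sum_jn_j\le S$.

On any other block, the predictor's KL error is at least that block's contribution to (11). A bad block contributes at most its probability times $\log B$ to (11). Bad blocks require $i_j<m$, so each has product mass at most $B^{1-k}$. Two applications of Cauchy–Schwarz bound the sum of their probabilities by

$$\sum_j\sqrt{\chi n_jB^{1-k}}\le\sqrt{\chi mSB^{1-k}}.\qquad\square$$

# B Proof of Theorem 4

Fix integers $L\ge1$ and $t\ge3$, and put $b=\lceil N^{1/L}\rceil$. Constants are absolute through Section B.4.

### B.1 A loss without normalization

Write $v(x,y)=v_y(x)$ and define

$$D(v)=\mathbb E_0\big[R\log R-Rv-R+e^v\big]=I(X;Y)-\mathbb E_0[Rv]+\mathbb E_0e^v-1. \tag{12}$$

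The integrand is nonnegative. With $Z(x)=\sum_yw_ye^{v_y(x)}$, the inequality $\log Z\le Z-1$ gives

$$\mathcal R(f_v)=I(X;Y)-\mathbb E_0[Rv]+\mathbb E\log Z(X)\le D(v). \tag{13}$$

### B.2 Sampled heads

**Lemma 8.** Let $a$ and $x$ be independent random variables on finite sets. Suppose that $R_a(x)\ge0$, that $\mathbb E R_a(x)^2\le\chi'$, and that $\theta_a(x)>0$ satisfies $\mathbb E_a\theta_a(x)=1$ for every $x$.

Draw independent copies $a_1,\dots,a_t$ of $a$. Let $\widehat R_1,\dots,\widehat R_t$ be nonnegative random functions, drawn independently of $x$, such that

$$\mathbb E[\widehat R_k\mid a_1,\dots,a_t]=R_{a_k},\qquad \mathbb E\big(\widehat R_k(x)-R_{a_k}(x)\big)^2\le2\chi'/t.$$

Put $\psi^\theta_k=\theta_{a_k}/\sum_l\theta_{a_l}$. Let $\psi$ be determined by the $\widehat R_k$ and satisfy $\mathcal L(\psi)\ge\mathcal L(\psi^\theta)-1/t$, where (7) uses the present law of $x$. For an independent uniform index $J\in[t]$, set

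$$g=\log\big((t-1)\psi_J+1/t\big). \tag{14}$$

Then $|g|\le\log t$, $\mathbb E_Je^{g(x)}=1$ for every $x$, and

$$\mathbb E[R_{a_J}g]\ge\mathbb E[R_a\log\theta_a]-\frac1t-3\sqrt{\chi'/t}\,\log t.$$

**Proof.** The first two claims follow from (14). The variance bound, the assumption on $\psi$, and unbiasedness give

$$\begin{aligned}\mathbb E[R_{a_J}g]&\ge\mathbb E\big[\widehat R_J\log((t-1)\psi_J)\big]-\sqrt{2\chi'/t}\,\log t\\&\ge\mathbb E\big[R_{a_J}\log((t-1)\psi^\theta_J)\big]-1/t-\sqrt{2\chi'/t}\,\log t.\end{aligned}$$

Condition on $J,a_J,x$. The other $t-1$ terms of $\sum_l\theta_{a_l}$ each have mean one. By Jensen's inequality, the last expectation is at least

$$\mathbb E[R_a\log\theta_a]-\mathbb E\left[R_a\log\left(1+\frac{\theta_a}{t-1}\right)\right].$$

Since $\log(1+z)\le\sqrt z$, Cauchy–Schwarz bounds the subtracted term by $\sqrt{\chi'/(t-1)}$. □

### B.3 Labels

A *label* is a string $\gamma\in\Gamma^L$. Each nonempty prefix $\alpha$ has a cost $\kappa(\alpha)\ge0$. A *labeling* gives a label to each item, with repetitions allowed. Its cost is the sum of $\kappa$ over the distinct nonempty prefixes it uses. Each labeling determines a score, as follows.

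**Fixed input.** A symbol of $\Gamma$ consists of:

- a $t\times t$ array $(y_{kl})$ of items;
- an index $J\in[t]$;
- a budget $\sigma$, either zero or a power of two of order at most $S$.

Call the oracle once for each array and budget, with $\widehat R_k=t^{-1}\sum_lR(\cdot,y_{kl})$. Equation (14) assigns a function $g$ to each symbol. An item's score is the sum of the $L$ functions in its label. A prefix costs the budget in its last symbol.

**Tied input.** A symbol consists of an array and an index as above, a *history sample* $(x_1,\dots,x_t)$, and a *mass* $\mu\in\{1/N,2/N,\dots,2\}$. A prefix has the mass of its last symbol, and the empty prefix has mass one. The cost of a prefix is the mass of its parent.

Put $\tau=1/(tS)$. Suppose $x$ and $y$ have labels $\gamma$ and $\gamma'$, with prefix masses $\mu_i$ and $\mu'_j$. The score $v(x,y)$ is a sum of $L$ terms. For term $j$, let $i$ be the least index in $\{0,\dots,L\}$ such that

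$$\mu_i\,\mu'_{j-1}\le\tau, \tag{15}$$

or let $i=L$ if there is none.

If $i=0$, the term is zero. Otherwise take the history sample from $\gamma_i$ and the array and index from $\gamma'_j$. Set $\widehat R_k=t^{-2}\sum_{l,l'}R(x_{l'},y_{kl})$ and $\psi_k\propto\widehat R_k$, using the uniform vector if all entries vanish. The term is (14). This $\psi$ maximizes $\sum_k\widehat R_k\log\psi_k$, with the convention $0\log0=0$.

**Lemma 9 (inexpensive labelings give short tours).** Sort the items lexicographically by a labeling of cost $K$. Its score has length $O(t^2K)$ in the fixed-input regime and at most $2tSK^2$ in the tied regime.

**Proof.** Each used prefix $\beta$ contributes one function $g_\beta$ to the scores of all items below it. These items form an interval, so $g_\beta$ appears in at most two consecutive differences. With fixed input, closure gives $s(g_\beta)=O(t^2\kappa(\beta))$, and the claim follows.

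With tied input, $g_\beta$ is either zero or constant on each history prefix $\alpha$ selected by (15). In the latter case the rule did not stop at the parent of $\alpha$, so $\kappa(\alpha)\kappa(\beta)>\tau$. Hence

$$s(g_\beta)\le\sum_{\alpha\text{ used}}\frac{\kappa(\alpha)\kappa(\beta)}\tau=\frac{K\kappa(\beta)}\tau.$$

Sum over $\beta$ and multiply by two. □

**Lemma 10 (every decoder has an inexpensive labeling).** For every SID and every predictor $f$ of size at most $S$, there is a labeling of cost at most $K_0$ whose score satisfies

$$D(v)\le\mathcal R(f)+O\big(L\sqrt{\chi/t}\,\log t\big).$$

Here $K_0=O(bLS)$ with fixed input and $K_0=3bL$ with tied input.

**Proof.** Cut the order of the SID into nested intervals, called groups. Level zero is $\mathcal V$, each group has at most $b$ children, and level $L$ consists of singletons. Let $U_j(y)$ be the level-$j$ group containing $y$. For a child $a$ of a group $U$, put

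$$\theta_a(x)=\frac{f(a\mid x)/f(U\mid x)}{w(a)/w(U)}.$$

This has mean one when $a$ is drawn with probability $w(a)/w(U)$. Telescoping gives

$$\mathcal R(f)=I(X;Y)-\sum_{j=1}^L\mathbb E_0\big[R(x,y)\log\theta_{U_j(y)}(x)\big]. \tag{16}$$

Let $\operatorname{len}_U$ refer to the score of $f$ in Proposition 2(a). These lengths sum to $O(S)$ at each level.

*Drawing the symbols.* Independently for each nonroot group $a$, with parent $U$, proceed as follows. Choose $J$ uniformly and set $a_J=a$. Draw the other $a_k$ independently from the children of $U$, in proportion to their $w$-masses. Fill row $k$ of the array with independent draws from $w(\cdot\mid a_k)$. An item's label lists the symbols of its groups.

If $a$ is itself drawn in proportion to its mass, then $a_1,\dots,a_t$ are independent and identically distributed, and $J$ is independent of them and of the array. This is the experiment of Lemma 8.

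*Fixed input.* By (10), we can choose $\sigma_U=O(\operatorname{len}_U)$, zero or a power of two, that bounds $s(\log\theta_a)$ for all children of $U$. Give those children the budget $\sigma_U$. The total cost is at most $b\sum_U\sigma_U=O(bLS)$.

Let $R_a(x)$ be the mean of $R(x,y)$ under $w(\cdot\mid a)$. Let $\chi_U$ be the mean of $R^2$ under $u\otimes w(\cdot\mid U)$. The logits $\log\theta_{a_k}$ compete in the oracle's problem, so Lemma 8 applies with $\chi'=\chi_U$. At each level, $\sum_Uw(U)\sqrt{\chi_U}\le\sqrt\chi$. Summing over groups and using (16),

$$\mathbb E\,\mathbb E_0[Rv]\ge I(X;Y)-\mathcal R(f)-O\big(L\sqrt{\chi/t}\,\log t\big), \tag{17}$$

where the outer expectation is over the symbols.

Write $g_a$ for the function attached to group $a$. Lemma 8 also gives $\sum_a\frac{w(a)}{w(U)}\mathbb Ee^{g_a(x)}=1$, where the sum is over the children of $U$. By independence across groups,

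$$\mathbb E\sum_yw_ye^{v_y(x)}=\sum_y\prod_{j=1}^L\frac{w(U_j(y))}{w(U_{j-1}(y))}\,\mathbb Ee^{g_{U_j(y)}(x)}=1. \tag{18}$$

Equations (12), (17), and (18) bound $\mathbb ED(v)$ as required. Some outcome attains the bound.

*Tied input.* Give each nonroot group $U$ an independent history sample from $u(\cdot\mid U)$ and the mass

$$\mu(U)=\big\lceil N(u(U)+w(U))\big\rceil/N.$$

The masses sum to at most three at each level, so the cost is at most $3bL$.

For a target group $U$ at level $j-1$, rule (15) partitions the inputs into groups $E$. This partition does not depend on the random samples. Call the block $E\times U$ bad if some $\theta_a$, with $a$ a child of $U$, is nonconstant on $E$.

All these $\theta_a$ are functions of the consecutive score differences inside $U$. Those differences change at no more than $\operatorname{len}_U$ positions in total, so $U$ has at most $\operatorname{len}_U$ bad blocks. In a bad block $E$ is not a singleton, so (15) gives $u(E)w(U)\le\tau$. The bad blocks at level $j$ therefore have total product mass $O(\tau S)=O(1/t)$. Using $\log\theta\le\sqrt\theta$ and the mean-one property,

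$$\mathbb E_0[R\log\theta;\text{bad}]\le\sqrt{\chi\,\mathbb E_0[\theta;\text{bad}]}=O\big(\sqrt{\chi/t}\big).$$

Thus replacing $\theta$ by one on the bad blocks decreases each expectation in (16) by at most $O(\sqrt{\chi/t})$.

After this replacement, each $\theta_a$ is constant on $E$. Apply Lemma 8 to each block with a one-point input space. Take $R_a$ to be the mean of $R$ on $E\times a$, and $\chi'$ the mean of $R^2$ on $E\times U$, both under the product measure. The estimates $\widehat R_k$ are unbiased. Given $a_k$, two of their $t^2$ summands are independent unless they share a sample, which happens for at most a fraction $2/t$ of pairs. This gives the variance bound.

If (15) stops at $i=0$, then $E=\mathcal V$ and $R_a=1$. Since $\mathbb E_a\log\theta_a\le0$, the zero term satisfies the conclusions of Lemma 8 as well.

Averaging over blocks proves (17). Conditional on all history samples, the arrays and indices remain independent across groups, and the mean-one identity still holds. Hence (18) holds too, and we conclude as before. □

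### B.4 Rounding

The next lemma combines the filtering of Lin & Vitter (1992) with the rounding of Garg et al. (2000).

**Lemma 11.** Consider at most $N$ items with losses $d(y,\gamma)\ge0$, and let $\eta\in(0,1]$. Let $d^*$ be the least total loss of a labeling of cost at most $K_0$, assuming one exists. In expected time polynomial in $N$, $|\Gamma|^L$, and $1/\eta$, one can find a labeling with loss at most $(1+\eta)d^*$ and cost $O(\eta^{-1}L\log N)K_0$.

**Proof.** Let $\alpha^-$ denote the parent of $\alpha$. Minimize $\sum_{y,\gamma}d(y,\gamma)\xi_{y\gamma}$ over nonnegative variables satisfying

$$\sum_\gamma\xi_{y\gamma}=1,\qquad \sum_{\gamma\succeq\alpha}\xi_{y\gamma}\le z_\alpha\le z_{\alpha^-},\qquad z_\varnothing=1,\qquad \sum_{\alpha\ne\varnothing}\kappa(\alpha)z_\alpha\le K_0.$$

The optimum is at most $d^*$. Call $\gamma$ acceptable for $y$ if its loss is at most $1+\eta$ times the fractional loss of $y$. By Markov's inequality, the acceptable labels have $\xi_y$-mass $p_y\ge\eta/2$.

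In one trial, keep the root, and keep each child $\alpha$ of a kept prefix independently with probability $z_\alpha/z_{\alpha^-}$. Then $\alpha$ is kept with probability $z_\alpha$, so the expected cost is at most $K_0$. Let $W_y$ be the sum of $\xi_{y\gamma}/z_\gamma$ over kept acceptable labels. We have $\mathbb EW_y=p_y$. Writing $\gamma\wedge\gamma'$ for the longest common prefix,

$$\mathbb EW_y^2=\sum_{\gamma,\gamma'\text{ acceptable}}\frac{\xi_{y\gamma}\xi_{y\gamma'}}{z_{\gamma\wedge\gamma'}}\le(L+1)p_y,$$

where terms with zero numerator are omitted. Therefore $\mathbb P(W_y>0)\ge\eta/(2L+2)$.

After $O(\eta^{-1}L\log N)$ trials, every item has a kept acceptable label with probability at least $3/4$. With probability at least $3/4$, the total cost is at most $4K_0$ times the number of trials. Both events can be checked, so repeat until both occur. Give each item a kept acceptable label. □

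### B.5 Proof of Theorem 4(a)

Choose $t=\operatorname{poly}(L,\chi_0,1/\varepsilon)$ so that the error in Lemma 10 is at most $\varepsilon/4$. Apply that lemma to a predictor within $\varepsilon/4$ of $\mathrm{OPT}(S)$. Some labeling of cost at most $K_0$ then has $D\le\mathrm{OPT}(S)+\varepsilon/2$.

By (12), $D$ is a sum of nonnegative terms, each depending on one item's label. Apply Lemma 11 with $\eta=\varepsilon/(2+2\log\chi_0)$. Since $\mathrm{OPT}(S)\le\log\chi_0$, the result has $D\le\mathrm{OPT}(S)+\varepsilon$. Lemma 9, Proposition 2(b), and (13) give a SID and predictor with at most this loss and with size

$$O\big(Bm\,t^2\,\eta^{-1}L^2b\,S\log N\big).$$

There are $(N^{t^2}t\cdot O(\log 2S))^L$ labels. Taking $L=\lceil2/\delta\rceil$ gives (8) in polynomial time. Taking $L=\lceil\log_2N\rceil$ gives $b=2$ and the quasi-polynomial variant.

It remains to implement the oracle for tables. A competing head uses one default probability vector outside at most $t\sigma$ inputs. Each $\widehat R_k$ has mean one, so rounding all its vectors to the grid with $K=2t^2$ decreases (7) by at most $1/t$. Enumerate the default grid vector. For each choice, give their best grid vector to the $t\sigma$ inputs that benefit most. The best result satisfies the oracle's requirements. □

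### B.6 Proof of Theorem 4(b)

Take $L=\lceil3/\delta\rceil$ and choose $t$ as above. Then $|\Gamma|^L=N^{O(1)}$, and some labeling $\gamma^*$ of cost at most $K_0$ has $D\le\mathrm{OPT}(S)+\varepsilon/2$.

**Bounding the pair losses.** Every score satisfies $|v|\le L\log t$. Replacing $R$ by $\min\{R,Q\}$ in the term $Rv$ of (12) changes $D$ by at most $\chi_0L\log t/Q$. Choose a constant $Q$ making this at most $\varepsilon/8$. Up to an additive constant, the modified objective is

$$\sum_{x,y}u_xw_yF(x,y;\gamma_x,\gamma_y),\qquad F=e^v-\min\{R,Q\}v,$$

where $\gamma_x$ now denotes the label of item $x$. We have $|F|\le H:=t^L+QL\log t$.

**Separating the items.** Let $\eta>0$ be a small constant. Partition the catalog into $O(1/\eta)$ ordered parts, each a singleton or of $w$-mass at most $\eta$. Delete the terms with $x\ne y$ in the same part. This changes the objective by at most $H\eta$. Call the remaining sum $\Phi$.

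When labels outside one part are fixed, $\Phi$ is a constant plus a sum of single-item terms $d(y,\gamma_y)$ over that part. They satisfy $|d(y,\gamma)|\le H(u_y+w_y)$.

**Estimating the unknown labels.** We process the parts in order. In the analysis, earlier parts have their computed labels and later parts retain $\gamma^*$. The unknown contribution to $d(y,\gamma)$ is

$$w_y\,\mathbb E_{x\sim u}\big[F(x,y;\gamma^*_x,\gamma);\ x\text{ later}\big]+u_y\,\mathbb E_{x\sim w}\big[F(y,x;\gamma,\gamma^*_x);\ x\text{ later}\big],$$

where "later" means in a later part than $y$. These $2N|\Gamma|^L$ expectations do not depend on the computed labels. By Hoeffding's inequality, there are two samples of $O(\log N)$ items, one for each marginal, that estimate all of them within $H\eta$.

Enumerate all such samples and all their labelings. There are $N^{O(\log N)}$ possibilities. One gives estimates with

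$$|\widehat d(y,\gamma)-d(y,\gamma)|\le H\eta(u_y+w_y).$$

**Labeling one part.** Apply Lemma 11 with budget $K_0$ to the losses $\widehat d(y,\gamma)+2H(u_y+w_y)$. These lie in $[0,4H(u_y+w_y)]$, and the restriction of $\gamma^*$ is feasible. For the correct guess, replacing $\gamma^*$ on this part raises $\Phi$ by at most $6H\eta$ times the sum of $u_y+w_y$ over the part. The total increase over all parts is at most $12H\eta$.

**Conclusion.** The completed labeling has

$$D\le\mathrm{OPT}(S)+\varepsilon/2+2(\varepsilon/8)+14H\eta.$$

Set $\eta=\varepsilon/(56H)$ and return the labeling with the least $D$ among all guesses. Every completed labeling has cost $K=O(b\log N)$, since there are constantly many parts. Lemma 9 and Proposition 2(b) give a predictor of size $O(BmtSK^2)=O(BN^{2/L}S\log^3N)$. Together with (13), this proves (8). □

### B.7 Proof of Corollary 5

Set $S=2B'm'^2n\ge N$. Proposition 1(a) gives $\mathrm{OPT}(S)\le\lambda$. Apply Theorem 4 with $\delta/2$, and then Proposition 1(b). The remaining factor $N^{\delta/2}$ absorbs the powers of $\log N$. □

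# C Proofs of the Lower Bounds

### C.1 Proof of Theorem 6

Let $Y=(Y_1,\dots,Y_k)$ be uniform on $(\mathbb F_2^d)^k$, so $N=2^{dk}$. Choose a type $i\in[k]$, a tag $c\in[N^{2i}]$, and a nonzero $a\in\mathbb F_2^d$, each uniformly and independently of $Y$. The input is

$$X=(i,c,a,\langle a,Y_i\rangle).$$

The lift takes the values zero and two, so $\chi=2$. Type $i$ has $M_i=2(2^d-1)N^{2i}$ inputs. They form *couples* that differ only in the last bit. Asymptotics refer to $d\to\infty$.

**A good code for each budget.** Sort the items by their $i$th coordinate. On inputs of type at most $i$, give score zero to compatible items and a common large negative score to the others. On later types give score zero to every item. The length is at most $2^dM_i+N\sum_{j<i}M_j=O(2^dM_i)$. By Proposition 2(b), there is a budget $S_i=O(N^{1/k}M_i\log N)$ with

$$\mathrm{OPT}(S_i)\le\frac{k-i}k\log2.$$

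**A bad budget for each code.** Split the order of $\phi$ into $N/2$ disjoint pairs of neighbors. For some $i$, at least a fraction $1/k$ of the pairs differ in coordinate $i$. Let $f$ have size at most $N^{1-2/k}S_i=o(NM_i)$.

Outside $o(NM_i)$ inputs, $f$ predicts one fixed law. For each type $j>i$, it therefore makes the same prediction on both members of all but an $o(1)$ fraction of couples. The two true laws in a couple have disjoint supports, so their mean KL divergence from a common prediction is at least $\log2$. These types contribute at least $\frac{k-i}k\log2-o(1)$.

For type $i$, consider the $NM_i/4$ equally likely combinations of an item pair and an input couple. If the pair $\{y,y'\}$ differs in coordinate $i$, then $\langle a,y_i-y'_i\rangle=1$ for at least half of the couples. In at least a fraction $1/(2k)$ of the combinations, the input bit thus determines which member of the pair is the target.

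By Proposition 2(a), the log-odds of the pairs differ from their default values at only $o(NM_i)$ pair–input combinations. Wherever the default holds on both inputs and the bit determines the target, the excess loss conditional on the pair is at least $\log2$. By the chain rule for KL, type $i$ contributes at least $\frac{\log2}{2k^2}-o(1)$. Since $(\log2)/2>1/4$, (9) follows for large $d$. □

### C.2 Proof of Theorem 7

Feige et al. (2002) prove that, for some $\zeta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\zeta$ of the edges monochromatic.

Take the Cartesian product of such a graph with a triangle. The product is 7-regular, and its independent sets correspond to proper partial 3-colorings of the original graph. If it has $n$ vertices, it is 3-colorable in the first case. In the second case, its independent sets have size at most $(1/3-\zeta/6)n$.

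**The task.** Put $r=\lceil\log_3n\rceil$ and $N=n^4$. Give each item an independent uniform $r$-tuple of vertices. Draw a uniform item $Y$, a uniform position $i\in[r]$, and a uniform edge $e$ incident to its $i$th vertex $Y_i$. The input is $(i,e,Z)$, where the bit $Z$ identifies which endpoint of $e$ is $Y_i$.

A logit has size zero if it is constant, size one if it is otherwise a function of $(i,e)$, and size $N$ in all other cases. This satisfies (2). The oracle returns slightly smoothed weighted frequencies on whichever of the three input partitions its budget allows. Set $S=(3^r+1)N$.

**The colorable case.** Use a two-level tree whose first token is the item's tuple of colors. This token and $(i,e)$ determine $Z$, so the second-level logits need not depend on $Z$. Hence $\mathrm{OPT}(S)=0$.

The assumed algorithm returns a SID admitting a predictor of size at most $N^{\delta_0}S$ and excess loss at most $2\varepsilon_0$. By Proposition 2(a), only $O(3^rN^{\delta_0})$ consecutive score differences depend on $Z$. Cut the order at these positions, and let $U$ be the interval containing $Y$. The predicted law within an interval does not depend on $Z$. The chain rule gives

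$$\mathrm H(Z\mid U,i,e)=I(Y;Z\mid U,i,e)\le2\varepsilon_0. \tag{19}$$

The left side is a sum over intervals. Its minimum over all cuts into a given number of intervals can therefore be computed by dynamic programming.

**The other case.** Suppose some partition $U$ has $\mathrm H(Z\mid U,i,e)\le3\varepsilon_0$. The most likely endpoint given $(U,i,e)$ is then wrong with probability at most $3\varepsilon_0$. Let $W_{U,i}$ consist of the vertices chosen by this guess on all seven incident edges. It is an independent set, and $\mathbb P(Y_i\notin W_{U,i})\le21\varepsilon_0$.

Say that a sequence of $r$ independent sets *covers* an item if it contains the item's vertex in all but at most $\rho r$ positions, where $\rho=42\varepsilon_0$. By Markov's inequality, at least half of the items are covered by the sequence of their own part.

A fixed sequence covers a random tuple with probability at most

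$$\Big(e^{\mathrm h(\rho)}(1/3-\zeta/6)^{1-\rho}\Big)^r,$$

where $\mathrm h$ is binary entropy in nats. For sufficiently small $\varepsilon_0$, this is at most $p:=3^{-(1+c)r}$ for a constant $c\in(0,1]$.

There are at most $2^{nr}$ sequences, and $pN\ge n^2/9$. By Chernoff's inequality and a union bound, with probability $1-o(1)$ every sequence covers at most $2pN$ items. The partition must then have at least $1/(4p)\ge3^rN^{c/4}/4$ parts.

Take $\delta_0=c/8$. For large $n$, this exceeds the number of intervals used in (19). Running the dynamic program on the returned order therefore distinguishes the two cases with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. □
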